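# A short convergence proof for the double projection method without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and He proved that their double projection method converges to a solution of a variational inequality on a closed convex subset of $\mathbb{R}^n$, provided that the operator is continuous and the dual variational inequality is solvable. We give a shorter proof for the same algorithm under the same assumptions. The iterates converge because the projection sets are nested. If the limit were not a solution, one step size would recur infinitely often, and the corresponding cuts would eventually exclude the limit. The proof needs no summability argument, no error bound and no case analysis on the step sizes.

**Key words:** Variational inequality, dual variational inequality, double projection method, Fejér monotonicity.

**AMS subject classifications.** 90C33; 90C25

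## 1. Introduction

Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $F:C\to\mathbb{R}^n$ be continuous. The variational inequality VI($F,C$) asks for a point of

$$S:=\{x\in C \mid \langle F(x),y-x\rangle\ge 0 \text{ for all } y\in C\},$$

and its dual asks for a point of

$$S_D:=\{x\in C \mid \langle F(y),y-x\rangle\ge 0 \text{ for all } y\in C\}.$$

The usual convergence proofs for extragradient methods [1] and double projection methods [2, 3] rely on $S\subset S_D$, which holds for pseudomonotone $F$. Assuming only $S_D\neq\emptyset$, Konnov [4] obtained a subsequence converging to a solution. Ye and He [5, Theorem 3.1] obtained convergence of the whole sequence by keeping all earlier cuts in the projection step. Related methods have since been given for equilibrium problems [6, 7] and set-valued operators [8]; see also [9].

Write $x^k$ for the iterates, $y^k$ for the points accepted by the line search, $\eta_k$ for the step sizes and $r$ for the natural residual. The proof in [5] finds an accumulation point in $S$ in three stages:

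(a) A Fejér inequality with a quadratic remainder gives $\|x^{k+1}-x^k\|\to0$.

(b) A uniform bound on $\|F(y^k)\|$, an error bound and an estimate of the depth of each cut give $\eta_k\|r(x^k)\|^2\to0$.

(c) Two cases are treated, according to whether $\eta_k\to0$. If so, a further limit is taken in the last rejected trial of the line search.

Convergence of the whole sequence is deduced afterwards. The closest later analysis we know is that of Burachik and Díaz Millán [8, Proposition 4.8 and Theorem 4.10], for a variant of the method. It replaces the error bound by the Cauchy–Schwarz inequality, but it retains all three stages.

The aim of this note is to prove the theorem of Ye and He without (a), (b) or (c). Near a point that is not a solution, the line search can return only finitely many step sizes. This comes from the same argument that shows the line search terminates. We may therefore hold the step size fixed and pass to the limit in the cut itself, so nothing has to be estimated along the sequence.

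The individual ideas have precedents. That accumulation points lie in every cut is [5, Lemma 2.9], and deducing convergence from this is the standard Fejér argument [10, Chapter 5]. Passing to the limit in the cuts goes back to cutting plane theory [11, 12]. Local lower bounds on Armijo steps are classical for descent methods [13]. Our final inequality is the familiar fact that a non-solution violates its own cut (see [5, Lemma 2.8] and [8, Lemma 2.9]), applied at the limit. What we contribute is the combination of these ideas that makes (a)–(c) unnecessary. No result of [5] or [8] is used in the proof.

Section 2 states the algorithm and the preliminary facts, Section 3 proves the theorem, and Section 4 gives an example.

## 2. Algorithm and preliminary results

Let $P_K$ denote the Euclidean projection onto a nonempty closed convex set $K\subset\mathbb{R}^n$, and put

$$r(x):=x-P_C(x-F(x)),\qquad x\in C.$$

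By convexity, $x-t\,r(x)\in C$ for all $x\in C$ and $t\in[0,1]$. The following is Algorithm 2.1 of [5].

**Algorithm 2.1.** Fix $\sigma,\gamma\in(0,1)$ and $x^0\in C$. For $k=0,1,2,\dots$, do the following.

**Step 1.** Stop if $r(x^k)=0$.

**Step 2.** Let $m_k$ be the least integer $m\ge0$ for which

$$\langle F(x)-F(x-\gamma^m r(x)),\,r(x)\rangle\le\sigma\|r(x)\|^2 \tag{1}$$

holds at $x=x^k$. Put $\eta_k:=\gamma^{m_k}$ and $y^k:=x^k-\eta_k r(x^k)$.

**Step 3.** Put

$$H_k:=\{v\in\mathbb{R}^n\mid\langle F(y^k),v-y^k\rangle\le0\},\qquad C_k:=C\cap H_0\cap\dots\cap H_k,$$

and $x^{k+1}:=P_{C_k}(x^k)$.

We quote only two textbook properties of the projection.

**Lemma 2.1.** ([10, Theorem 3.14 and Proposition 4.8]) Let $K\subset\mathbb{R}^n$ be nonempty, closed and convex. For all $x,x'\in\mathbb{R}^n$ and $v\in K$,

$$\langle x-P_K(x),\,v-P_K(x)\rangle\le0\qquad\text{and}\qquad\|P_K(x)-P_K(x')\|\le\|x-x'\|.$$

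In particular, $r$ is continuous on $C$. The next lemma is also standard.

**Lemma 2.2.** Let $x\in C$. Then $\|r(x)\|^2\le\langle F(x),r(x)\rangle$, and $r(x)=0$ implies $x\in S$.

*Proof.* Since $P_C(x-F(x))=x-r(x)$, Lemma 2.1 gives

$$\langle r(x)-F(x),\,v-x+r(x)\rangle\le0\quad\text{for all }v\in C.$$

Taking $v=x$ proves the first assertion. If $r(x)=0$, the display says that $x\in S$. □

**Lemma 2.3.** If $p\in C$ and $r(p)\ne0$, then there is an integer $m\ge0$ such that (1) holds for all $x\in C$ near $p$.

*Proof.* At $x=p$, the left side of (1) tends to $0$ as $m\to\infty$, while the right side is a positive constant. Fix $m$ for which the inequality is strict at $p$. By continuity it remains true near $p$. □

Lemma 2.3 with $p=x^k$ shows that Step 2 terminates. Since each $y^j$ belongs to $C$, the definition of $S_D$ gives $S_D\subset C_k$. Thus Step 3 can always be carried out when $S_D\ne\emptyset$. If the algorithm stops in Step 1, it stops at a solution, by Lemma 2.2.

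## 3. Convergence analysis

**Theorem 3.1.** (Ye and He [5]) Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, let $F$ be continuous on $C$, and suppose that $S_D\ne\emptyset$. Then every infinite sequence $\{x^k\}$ generated by Algorithm 2.1 converges to a point of $S$.

*Proof.* Let $C_\infty:=\bigcap_k C_k$, so that $S_D\subset C_\infty$. Each $P_{C_k}$ is nonexpansive and fixes the points of $C_\infty$, so

$$\|x^{k+1}-u\|\le\|x^k-u\|\quad\text{for all }u\in C_\infty\text{ and all }k. \tag{2}$$

Taking $u\in S_D$ shows that $\{x^k\}$ is bounded, so it has an accumulation point $\bar x$. Each $C_k$ is closed and contains $x^{k+1},x^{k+2},\dots$, so $\bar x\in C_\infty$. Taking $u=\bar x$ in (2) now gives $x^k\to\bar x$.

Suppose that $d:=r(\bar x)\ne0$. By Lemma 2.3 with $p=\bar x$ and the minimality of $m_k$, the integers $m_k$ are bounded. Hence $\eta_k$ takes some value $\eta>0$ for infinitely many $k$, and along these indices $y^k\to\bar y:=\bar x-\eta d$. Pass to the limit along them in the relation $\bar x\in H_k$ and in the accepted test (1). This gives, respectively,

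$$\eta\,\langle F(\bar y),d\rangle\le0\qquad\text{and}\qquad\langle F(\bar x)-F(\bar y),d\rangle\le\sigma\|d\|^2.$$

Together with Lemma 2.2, these yield

$$\|d\|^2\le\langle F(\bar x),d\rangle\le\langle F(\bar x)-F(\bar y),d\rangle\le\sigma\|d\|^2,$$

which is impossible because $\sigma<1$. Thus $r(\bar x)=0$, and $\bar x\in S$ by Lemma 2.2. □

**Remark 3.1.** The assumption $S_D\ne\emptyset$ was used only to keep the sets $C_k$ nonempty and to produce an accumulation point. Without it, the same proof shows that an infinite sequence generated by the algorithm either converges to a solution or satisfies $\|x^k\|\to\infty$. In particular, if $C$ is compact and convex and $F$ is any continuous operator on $C$, then one of the following occurs:

- the algorithm stops at a solution;
- its iterates converge to a solution;
- some $C_k$ is empty, which certifies that $S_D=\emptyset$.

## 4. An example

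The algorithm is unchanged, so we refer to [5] for numerical experiments. One test problem from that paper can be worked by hand, and it shows why (2) is needed on $C_\infty$ and not merely on $S_D$.

**Example 4.1.** ([5, Example 4.2]) Take $C=[-1,1]$ and $F(x)=x^2$, so that $S=\{-1,0\}$ and $S_D=\{-1\}$. For $0<x\le\sigma/2$ we have $r(x)=x^2$. At such a point, (1) with $m=0$ reduces to $2x-x^2\le\sigma$, which is true. Starting from $0<x^0\le\sigma/2$, induction therefore gives

$$\eta_k=1,\qquad C_k=[-1,y^k],\qquad x^{k+1}=y^k=x^k-(x^k)^2\in(0,x^k).$$

The iterates decrease to $0$. This limit is a solution and belongs to $C_\infty=[-1,0]$, but it does not belong to $S_D$.
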